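\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}[section]
\newcommand{\N}{\mathcal{N}}

\title{A short convergence proof of the residual regularization
path-following method for linear complementarity problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article gives a short proof of the global convergence theorem of Luo,
Zhang and Xiao for their path-following method with trust-region time steps
for the monotone linear complementarity problem. If the merit function did not
tend to zero, the accepted step lengths would be summable. This forces the
time steps to zero and keeps the iterates in a compact subset of the open
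positive orthant. On such a set every sufficiently small time step is doubled,
which is a contradiction. The proof needs no estimate of the scaled Newton
step, which is the main technical part of the original analysis.
\end{abstract}

\noindent\textbf{Keywords} Complementarity $\cdot$ path-following method
$\cdot$ trust-region updating strategy $\cdot$ global convergence

\smallskip
\noindent\textbf{Mathematics Subject Classification} 90C33 $\cdot$ 90C51
$\cdot$ 65K05

\section{Introduction}

The subject of this article is the linear complementarity problem
\begin{equation}\label{LCP}
  y = Mx+q, \qquad x_iy_i = 0 \quad (i=1,\ldots,n), \qquad (x,y)\ge 0,
\end{equation}
where $q\in\mathbb{R}^n$ and $M\in\mathbb{R}^{n\times n}$ is positive
semi-definite, though not necessarily symmetric. It includes the optimality
conditions of linear and convex quadratic programming \cite{CPS}. A pair
$(x,y)\ge0$ with $y=Mx+q$ is called \emph{feasible}, and \emph{strictly
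feasible} if also $(x,y)>0$. Path-following methods that start from an
infeasible point were analyzed by Wright \cite{W94} and Zhang \cite{Z94}. Luo,
Zhang and Xiao \cite{LZX} proposed a variant in which the residual enters the
regularization parameter $\mu_k$ and a trust-region ratio controls the step.
Under a centrality condition, they proved that $\mu_k\to0$, and that the
iterates have a limit point solving \eqref{LCP} if a strictly feasible point
exists \cite[Theorems 3.1 and 3.2]{LZX}.

We give a simpler proof of these two theorems. The proof in \cite{LZX}, which
is the only earlier one known to us, uses a recursively defined auxiliary
sequence and four lemmas. Its main effort goes into bounding a scaled Newton
step along iterates that are not known to be bounded. We avoid that effort by
changing the order of the argument. Firstly, we note that the accepted step
lengths are summable unless $\mu_k\to0$. Then a fixed fraction of the initial
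residual is never removed, and so the positive starting point can do the work
of a strictly feasible point and bound the iterates. Finally, the Newton steps
are bounded simply by continuity.

The tools are classical. Bounding Newton steps by compactness goes back at
least to Kojima, Megiddo and Mizuno \cite{KMM}; see Kojima, Noma and Yoshise
\cite{KNY} for monotone complementarity problems. Those papers allow an
alternative outcome, in which large iterates show that a given region contains
no solution. Luo and Yao \cite{LY} bound first the iterates and then the
Newton steps of a trust-region method for linear programming, assuming a
strictly feasible starting point. The comparison of an iterate with a convex
combination having the same residual is a standard device, found in Mizuno
\cite{Miz} and Wright \cite[Chapter 6]{W97}. Our contribution is to connect
these tools through the summability of the step lengths, so that compactness
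suffices for the method of \cite{LZX} even when no strictly feasible point
exists.

Section 2 recalls the method, Section 3 contains the proof, and Section 4
compares it with the original one. Throughout, $\|\cdot\|$ is the Euclidean
norm, $e=(1,\ldots,1)^T$, $X=\operatorname{diag}(x)$ and
$Y=\operatorname{diag}(y)$.

\section{The regularization path-following method}

\subsection{The Newton step}

For $z=(x,y)$, define the residual and the merit function by
\[
  r(z)=y-Mx-q, \qquad \mu(z)=\frac{x^Ty+\|r(z)\|}{2n}.
\]
A point $z\ge0$ solves \eqref{LCP} exactly when $\mu(z)=0$. Given $z>0$ and
$\sigma\in[0,1]$, the Newton step $\Delta z=(\Delta x,\Delta y)$ is defined by
\begin{equation}\label{NEWTON}
  \Delta y-M\Delta x=-r(z), \qquad Y\Delta x+X\Delta y=\sigma\mu(z)e-Xy.
\end{equation}
Eliminating $\Delta y$ leaves a system with the positive definite matrix
$M+X^{-1}Y$. Hence $\Delta z$ is unique and depends continuously on
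$(z,\sigma)$ for $z>0$. Write $z(\alpha)=z+\alpha\Delta z$. For
$0\le\alpha\le1$, substitution of \eqref{NEWTON} gives
\begin{align}
  r(z(\alpha)) &= (1-\alpha)\,r(z), \label{RES}\\
  x_i(\alpha)y_i(\alpha) &= (1-\alpha)\,x_iy_i+\alpha\sigma\mu(z)
      +\alpha^2\Delta x_i\Delta y_i, \label{PROD}\\
  \mu(z(\alpha)) &= (1-\alpha)\,\mu(z)+\frac{\alpha\sigma}{2}\,\mu(z)
      +\frac{\alpha^2}{2n}\,\Delta x^T\Delta y. \label{MU}
\end{align}

\subsection{The time-stepping control and the centrality condition}

At an iterate $z^k>0$, put $\mu_k=\mu(z^k)>0$. The method computes the Newton
step $\Delta z^k$ for a parameter $\sigma_k$ and tries the step length
$\alpha_k=\Delta t_k/(1+\Delta t_k)\in(0,1)$, where $\Delta t_k>0$ is the time
step. By \eqref{MU}, the actual decrease of $\mu$ divided by its linear
prediction is
\begin{equation}\label{RHO}
  \rho_k=\frac{\mu_k-\mu(z^k(\alpha_k))}{\alpha_k(1-\sigma_k/2)\mu_k}
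  =1-\frac{\alpha_k(\Delta x^k)^T\Delta y^k}{(2-\sigma_k)\,n\mu_k}.
\end{equation}
Fix $\gamma\in(0,1)$ and let
\[
  \N=\{\,z>0:\ x_iy_i\ge\gamma\mu(z)\ \text{for } i=1,\ldots,n\,\}.
\]
We call the $k$th trial step \emph{central} if $z^k(\alpha)\in\N$ for all
$\alpha\in[0,\alpha_k]$. This is condition (38) of \cite{LZX}; see
Remark~\ref{REMPOS}.

The algorithm printed in \cite{LZX} tests only the positivity of the trial
point, while its analysis also asks for centrality. We treat both versions
together. Thus a trial step is \emph{admissible} in the plain version if
$z^k(\alpha_k)>0$, and in the safeguarded version if it is central. In both
versions every central step is admissible.

\begin{algorithm}[Luo, Zhang and Xiao \cite{LZX}]\label{ALG}
Choose $z^0>0$, $\Delta t_0>0$, $\sigma_{\min}\in(0,1)$ and
$0<\eta_a\le\eta_1\le\eta_2<1$. For $k=0,1,\ldots$, do the following.
\begin{enumerate}
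\item Choose $\sigma_k$ with $\min\{\sigma_{\min},\mu_k\}\le\sigma_k\le1$, and
  compute $\Delta z^k$, $\alpha_k$ and $\rho_k$.
\item If the trial step is admissible and $\rho_k\ge\eta_a$, accept it and set
  $z^{k+1}=z^k(\alpha_k)$. Otherwise reject it and set $z^{k+1}=z^k$.
\item Set
\begin{equation}\label{DT}
  \Delta t_{k+1}=\begin{cases}
    2\Delta t_k & \text{if the step is admissible and } \rho_k\ge\eta_2,\\
    \Delta t_k & \text{if the step is admissible and }
                 \eta_1\le\rho_k<\eta_2,\\
    \Delta t_k/2 & \text{otherwise.}
  \end{cases}
\end{equation}
\end{enumerate}
\end{algorithm}

As in the analysis of \cite[Section 3]{LZX}, the stopping tests are omitted
and the matrix $M$ is not perturbed. Step 1 covers the range
$\sigma_{\min}\le\sigma_k\le\sigma_{\max}<1$ assumed in that analysis. It also
covers the rule implemented there, which caps $\sigma_k$ at $\mu_k$.

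\section{Convergence analysis}

Let $\{z^k\}$ be generated by either version of Algorithm~\ref{ALG}, and let
$S$ be the set of indices of accepted steps. By \eqref{RHO} and
$\sigma_k\le1$,
\begin{equation}\label{DEC}
  \mu_k-\mu_{k+1}\ge\tfrac12\eta_a\alpha_k\mu_k \qquad (k\in S),
\end{equation}
so $\{\mu_k\}$ is nonincreasing. By \eqref{RES},
\begin{equation}\label{THETA}
  r(z^k)=\theta_k\,r(z^0), \qquad\text{where}\quad
  \theta_k=\prod_{j\in S,\ j<k}(1-\alpha_j)\in(0,1].
\end{equation}
The first lemma describes what happens if the merit function stalls.

\begin{lemma}\label{LEMSTALL}
If $\mu_k\ge\epsilon>0$ for all $k$, then $\inf_k\theta_k>0$ and
$\Delta t_k\to0$.
\end{lemma}

\begin{proof}
Summing \eqref{DEC} gives
$\sum_{j\in S}\alpha_j\le2\mu_0/(\eta_a\epsilon)<\infty$. Since each
$\alpha_j<1$, it follows that $\inf_k\theta_k=\prod_{j\in S}(1-\alpha_j)>0$.

Every rejection halves the time step, so $\Delta t_k\to0$ if $S$ is finite. If
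$S$ is infinite, then $\Delta t_j=\alpha_j/(1-\alpha_j)\to0$ along $S$.
Moreover $\Delta t_k\le2\Delta t_j$, where $j$ is the last index of $S$ before
$k$. So again $\Delta t_k\to0$.
\end{proof}

The second lemma bounds the iterates. It serves for both theorems.

\begin{lemma}\label{LEMBOUND}
Let $\bar z$ be a feasible point of \eqref{LCP}. If $\inf_k\theta_k>0$, or if
$\bar z>0$, then $\{z^k\}$ is bounded.
\end{lemma}

\begin{proof}
The points $(u^k,v^k)=\theta_kz^0+(1-\theta_k)\bar z$ are bounded. Under
either hypothesis, all their components are at least some $c>0$ independent of
$k$. Since $r$ is affine and $r(\bar z)=0$, equation \eqref{THETA} shows that
$(u^k,v^k)$ and $z^k$ have the same residual. Thus $y^k-v^k=M(x^k-u^k)$, and
hence $(x^k-u^k)^T(y^k-v^k)\ge0$. Expanding this product, we get
\[
  c\,e^T(x^k+y^k)\le(v^k)^Tx^k+(u^k)^Ty^k
  \le(x^k)^Ty^k+(u^k)^Tv^k\le2n\mu_0+(u^k)^Tv^k.
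\]
The right-hand side is bounded and $z^k>0$, so $\{z^k\}$ is bounded.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{THMMU}
Assume that $z^k\in\N$ for all $k$, and that either
\textup{(a)} problem \eqref{LCP} has a feasible point, or
\textup{(b)} every trial step is central. Then $\lim_{k\to\infty}\mu_k=0$.
\end{theorem}

\begin{proof}
Otherwise $\mu_k\ge\epsilon>0$ for all $k$, and Lemma~\ref{LEMSTALL} gives
$\Delta t_k\to0$, hence $\alpha_k\to0$. We show that, for all large $k$, we
have $\rho_k\ge\eta_2$ and the trial step is central. Then \eqref{DT} gives
$\Delta t_{k+1}=2\Delta t_k$ for all large $k$, which contradicts
$\Delta t_k\to0$.

\emph{The ratio.} Both $\sigma_k\mu_k$ and $x_i^ky_i^k$ lie in $[0,2n\mu_k]$.
From $4ab\le(a+b)^2$ and \eqref{NEWTON}, we obtain
\[
  \Delta x_i^k\Delta y_i^k
  \le\frac{(y_i^k\Delta x_i^k+x_i^k\Delta y_i^k)^2}{4x_i^ky_i^k}
  =\frac{(\sigma_k\mu_k-x_i^ky_i^k)^2}{4x_i^ky_i^k}
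  \le\frac{n^2\mu_k}{\gamma}.
\]
So \eqref{RHO} gives $\rho_k\ge1-n^2\alpha_k/\gamma$, which exceeds $\eta_2$
for large $k$.

\emph{Centrality.} In case (b) there is nothing to prove. In case (a),
$\{z^k\}$ is bounded by Lemmas \ref{LEMSTALL} and \ref{LEMBOUND}. Since also
$x_i^ky_i^k\ge\gamma\epsilon$, the iterates lie in a compact subset $K$ of the
open positive orthant. The Newton step is continuous on $K\times[0,1]$, so
$\|\Delta z^k\|\le L$ for some constant $L$. Because $\alpha_kL\to0$, the
segment $z^k(\alpha)$, $0\le\alpha\le\alpha_k$, is positive for large $k$. On
this segment, \eqref{PROD} and \eqref{MU} give
\begin{align*}
  x_i^k(\alpha)y_i^k(\alpha)-\gamma\mu(z^k(\alpha))
  &=(1-\alpha)(x_i^ky_i^k-\gamma\mu_k)
    +\alpha\Bigl(1-\frac{\gamma}{2}\Bigr)\sigma_k\mu_k\\
  &\qquad+\alpha^2\Bigl(\Delta x_i^k\Delta y_i^k
    -\frac{\gamma}{2n}(\Delta x^k)^T\Delta y^k\Bigr)\\
  &\ge\alpha\Bigl(\frac{\epsilon}{2}\min\{\sigma_{\min},\epsilon\}
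    -\alpha_kL^2\Bigr).
\end{align*}
The last expression is nonnegative for large $k$, so the step is central.
\end{proof}

\begin{theorem}\label{THMLIM}
Assume that $z^k\in\N$ for all $k$ and that problem \eqref{LCP} has a strictly
feasible point. Then $\{z^k\}$ has a limit point, and every limit point solves
\eqref{LCP}.
\end{theorem}

\begin{proof}
The sequence is bounded by Lemma~\ref{LEMBOUND}, so it has a limit point. Any
limit point $z^\ast$ is nonnegative, and $\mu(z^\ast)=0$ by
Theorem~\ref{THMMU} and the continuity of $\mu$.
\end{proof}

This completes the proof. The two remarks below check that these statements
contain Theorems 3.1 and 3.2 of \cite{LZX}.

\begin{remark}\label{REMHYP}
The hypothesis in \cite{LZX} is that the sequence satisfies the centrality
condition. If this is required of every trial step, then all $z^k$ lie in $\N$
and case (b) applies, with no feasibility assumption. If it is required only
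of accepted steps, or is enforced by halving $\Delta t_k$, then a run started
in $\N$ stays in $\N$ and case (a) is the relevant one. The feasible point in
(a) is also used in \cite{LZX}, where it enters through Lemma 3.2. It is in
fact necessary for the conclusion. Indeed, $\mu_k\to0$ implies
$y^k-Mx^k\to q$. The cone $\{y-Mx:\ (x,y)\ge0\}$ is finitely generated, hence
closed, and so it contains $q$.
\end{remark}

\begin{remark}\label{REMPOS}
Condition (38) of \cite{LZX} asks only that
$x_i^k(\alpha)y_i^k(\alpha)\ge\gamma\mu(z^k(\alpha))$ for all $i$ and all
$0<\alpha\le\alpha_k$. This is equivalent to centrality. The inequalities
extend to $\alpha=0$ by continuity. Suppose that a component of $z^k(\alpha)$
first vanishes at some $\alpha\le\alpha_k<1$. Then $z^k(\alpha)\ge0$ and
$\mu(z^k(\alpha))=0$, so $r(z^k)=0$ by \eqref{RES}. It follows that
$(\Delta x^k)^T\Delta y^k=(\Delta x^k)^TM\Delta x^k\ge0$. Now \eqref{MU} gives
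$\mu(z^k(\alpha))\ge(1-\alpha)\mu_k>0$, a contradiction.
\end{remark}

\section{Conclusions}

We have derived the global convergence of the method of \cite{LZX} from the
summability of the step lengths, one monotonicity inequality and the
continuity of the Newton step. The expansion of the centrality condition is
the same as in \cite[Lemma 3.1]{LZX}, and Lemma~\ref{LEMBOUND} is a shorter
counterpart of \cite[Lemma 3.2]{LZX}. The estimate of the scaled Newton step
\cite[Lemma 3.3]{LZX} and the time-step thresholds computed from it
\cite[Lemma 3.4]{LZX} are no longer needed. Those two lemmas provide explicit
constants, which our compactness argument does not, but the convergence
theorems do not involve these constants. The proof also covers the implemented
choice $\sigma_k\le\mu_k$, for which $\sigma_k$ has no positive lower bound.

\end{document}
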